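# The Capacity of Implicit Invariance Learning: A Square-Root Law for Multi-Environment Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Gu and Fang showed that SGD can separate an invariant signal from spurious ones without any penalty, provided that each batch comes from one environment and the step size is large. For randomly placed signals in dimension $d$, their theorem allows at most $d^{1/7}$ spurious features, although the signal subspaces stay nearly orthogonal for any $o(d)$ features. We show that the true limit is near $\sqrt d$, and that beyond it the implicit bias turns against the invariant signal. If between $d^{1/2+\varepsilon}$ and $d^{1-\varepsilon}$ spurious features vary strongly and independently, then at every iteration the model contains almost none of the invariant signal. This holds with exact gradients, even on instances that pooled gradient descent solves. Throughout the original step-size range, we also find the exact exponent at which the spurious signal starts to be learned first. Finally, $o(\log d)$ environments allow $d^{1-\varepsilon}$ spurious features, so having more environments can be harmful.

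## 1 Introduction

An over-parameterized model can fit its data in many ways, and the training algorithm decides which fit is returned. In matrix sensing, gradient descent from a small initialization prefers low rank [2, 3]. Noise in the updates can strengthen such preferences [4, 5].

Xu, Gu and Fang [1] found a different preference when the data come from several environments. Their algorithm, HeteroSGD, draws each batch from one environment. The coefficient of a spurious feature then fluctuates from step to step, and with a large step size these fluctuations shrink the feature. The model keeps only the signal shared by all environments.

With $r$ spurious features, their theorem needs the invariant and spurious subspaces to have overlap $O(r^{-3})$. Random subspaces have overlap about $\sqrt{r/d}$, so the theorem stops at $r\approx d^{1/7}$. The shrinkage acts on each feature separately, and one might expect it to work whenever the overlap tends to zero. *How many spurious features can heterogeneity remove?*

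The answer is about $\sqrt d$, for the following reason.

> *Fluctuations shrink a typical spurious feature but greatly amplify a few. Each feature receives a $d^{-1/2}$ fraction of the learned invariant signal. Among many more than $\sqrt d$ features, some return it at more than full strength, and the updates that hold them down also remove the invariant signal.*

Let $A^\star$ be the invariant signal and $U_tU_t^\top$ the model after $t$ steps.

**Theorem 1 (Main result, informal).** *Take random signal subspaces, large batches, and a step size in the range of [1].*

1. *If the spurious coefficients vary strongly and pairwise independently, and $d^{1/2+\varepsilon}\le r\le d^{1-\varepsilon}$, then $\sup_{t\ge0}\mathbb E\langle U_tU_t^\top,A^\star\rangle\to0$.*
2. *For pairwise independent coefficients, the threshold for learning $A^\star$ while keeping the spurious signal small is $r=d^{\kappa/2+o(1)}$, with an explicit $\kappa\in(7/8,9/8)$.*
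3. *With $o(\log d)$ environments, HeteroSGD succeeds for all $r\le d^{1-\varepsilon}$.*

The first statement is stronger than a failure to remove spurious features. The invariant signal itself is missing, so neither early stopping nor longer training helps.

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Limits are taken as $d\to\infty$. The step size, the law of one spurious coefficient, and $\varepsilon>0$ are fixed, and constants may depend on them. We write $x\lessapprox y$ for $x\le d^{o(1)}y$, where the $o(1)$ is deterministic and uniform in all other variables, including time.

## 2 Related Works

**Implicit Regularization.** The closest work is [1], whose guarantee is, to our knowledge, the best available for this problem. We use its model and its split of the iterate into invariant, spurious and residual parts. We also use fractional moments to measure shrinkage, as in [1, 4]. LaBonte and Muthukumar [6] show that SGD prioritizes a shortcut in an XOR model. Their shortcut is predictive, whereas our spurious signals may have mean zero.

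**Multiplicative Noise.** Contracting random linear recursions have power-law tails [7, 8]. The associated Cramér exponent has been used to study heavy tails [9] and loss spikes [10] in SGD, and weakly coupled random matrix products [11]. Domination by a few lucky coordinates is familiar from growth models with redistribution [12, 13]. Our exponent $\kappa$ is of this classical kind. Our main theorem needs a further argument, because it concerns the nonlinear dynamics after spurious features have become large. It uses the two-constants estimate of potential theory [14], in a way reminiscent of Herman's subharmonic method [15].

**Invariance Learning.** Explicit methods [16, 17] rely on sufficiently varied environments, and IRM can need more environments than spurious dimensions [18]. Zhou et al. [19] give minimax rates and a conditional computational lower bound. Our lower bounds are unconditional and specific to HeteroSGD, and they hold on easy instances.

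## 3 Main Results

### 3.1 Problem Formulation

**Data Generating Process.** Let $U^\star\in\mathbb R^{d\times r_1}$ and $V^\star=(v_1,\dots,v_r)\in\mathbb R^{d\times r}$ each have orthonormal columns. At step $t$, an environment $e_t$ is drawn from a fixed distribution on $\mathcal E$, independently of the past $\mathcal F_t$. It determines $\xi_t=(\xi_{1,t},\dots,\xi_{r,t})$ and the signal
$$A_t=A^\star+\sum_{i=1}^r\xi_{i,t}v_iv_i^\top,\qquad A^\star=U^\star U^{\star\top}.$$
The batch consists of symmetric measurements $X_1,\dots,X_m$ with responses $\langle X_j,A_t\rangle$. This is the diagonal case of [1].

**Algorithm.** HeteroSGD starts at $U_0=\alpha I_d$, with $\alpha\in(d^{-4},d^{-2})$, and takes one gradient step per batch:
$$U_{t+1}=U_t+\eta\,(A_t-U_tU_t^\top+N_t)\,U_t.\tag{1}$$
Here $N_t=\frac1m\sum_j\langle X_j,A_t-U_tU_t^\top\rangle X_j-(A_t-U_tU_t^\top)$ is the measurement error. The invariant and spurious parts of the iterate are
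$$R_t=U_t^\top U^\star,\qquad Q_t=U_t^\top V^\star=(q_{1,t},\dots,q_{r,t}).$$

### 3.2 Assumptions

Put $b_i=U^{\star\top}v_i$ and $\epsilon_1=\|U^{\star\top}V^\star\|$.

**Assumption 1 (Generic Subspaces).** *We have $r_1=d^{o(1)}$, $\max_i\|b_i\|\lessapprox d^{-1/2}$, and $\sum_ib_ib_i^\top\succeq r\,d^{-1-o(1)}I$.*

In particular, $\epsilon_1\lessapprox\sqrt{r/d}$. Independent uniformly random frames with $r_1=d^{o(1)}$ and $r\ge d^{\Omega(1)}$ satisfy the assumption with probability $1-o(1)$. To see this, write $U^\star=\Gamma(\Gamma^\top\Gamma)^{-1/2}$ with $\Gamma$ Gaussian, and apply the standard entry and singular value bounds [20] to $\Gamma$ and $V^{\star\top}\Gamma$.

**Assumption 2 (Heterogeneity and Step Size).** *Every $\xi_{i,t}$ has the law of a finitely valued variable $\xi$ with mean $\mu$ and $|\xi|\le M$. Moreover,*
$$\eta M\le\frac1{64},\qquad H:=\frac{\eta\operatorname{Var}(\xi)}{1+|\mu|}\ge24.$$

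These inequalities are the step-size range of [1, Theorem 2]. A larger $H$ means stronger shrinkage of each spurious feature.

**Assumption 3 (Large Batches).** *For all $t$, $\|N_t\|\le1/d$.*

This includes exact gradients. By Lemma 1 below and [1, Lemma 4], it also includes measurements with RIP constant $o(d^{-2})$. That is more accuracy than [1] asks for, and we do not optimize the batch size.

### 3.3 Convergence Analysis

**Theorem 2 (Main Theorem).** *Under Assumptions 1–3, suppose that the coordinates of $\xi_t$ are pairwise independent, $H\ge10^5/\varepsilon$, and $d^{1/2+\varepsilon}\le r\le d^{1-\varepsilon}$. Then, for all large $d$,*
$$\sup_{t\ge0}\ \mathbb E\,\langle U_tU_t^\top,A^\star\rangle\le d^{-\varepsilon/10}.$$
*Consequently, with probability $1-o(1)$, we have $\|U_tU_t^\top-A^\star\|_F\ge(1-o(1))\|A^\star\|_F$ simultaneously for all $t\le d^{\varepsilon/11}$.*

Thus the overlap condition $\epsilon_1=O(r^{-3})$ of [1] cannot be relaxed to $\epsilon_1\le r^{-1/2+\varepsilon}$. For random subspaces, the exponent in its condition $d\ge(r_1+r)^C$ cannot be smaller than $2$, however strong the heterogeneity.

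The next theorem applies to every $H\ge24$. Let $\kappa$ be the positive solution of
$$\mathbb E(1+\eta\xi)^\kappa=(1+\eta)^\kappa.\tag{2}$$
Lemma 5 shows that it is unique and that $|\kappa-1|<3/H$. If $\mu=1$, as in the hard case for pooled SGD in [1], then $\kappa=1$ for every admissible step size and law.

We say that HeteroSGD *succeeds* if there are $c>0$ and a deterministic $T=\Theta(\log d)$ such that, with probability $1-o(1)$,
$$\|U_TU_T^\top-A^\star\|_F\le d^{-c}\quad\text{and}\quad\max_{t\le T}\|Q_t\|_F\le d^{-c}.\tag{3}$$
The two-phase analysis of [1] likewise bounds both quantities.

**Theorem 3 (Exact Exponent).** *Suppose Assumptions 1–3 hold.*

*(a) If $r\le d^{\kappa/2-\varepsilon}$, then HeteroSGD succeeds, whatever the dependence between the coordinates of $\xi_t$.*

*(b) If the coordinates are pairwise independent and $d^{\kappa/2+\varepsilon}\le r\le d^{3/4}$, then the spurious signal is learned first. Precisely, there is $c>0$ such that, with probability $1-o(1)$, every $t\le d^c$ with $\|R_t\|>d^{-c}$ is preceded by some $s<t$ with $\|Q_s\|>c$.*

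**Theorem 4 (Few Environments).** *Under Assumptions 1–3, if $|\mathcal E|=o(\log d)$ and $r\le d^{1-\varepsilon}$, then HeteroSGD succeeds.*

**Example 1 (Centered Spurious Signals).** Let $\xi=\pm M$ with equal probabilities, where $M=10^7/\varepsilon$. Take $\eta=1/(100M)$, exact gradients, generic subspaces, and $d^{1/2+\varepsilon}\le r\le d^{1-\varepsilon}$.

- Pooled gradient descent recovers $A^\star$, which is the average of the environment signals.
- With the two environments $\pm M(1,\dots,1)$, HeteroSGD succeeds.
- With an explicit set of at most $2r$ environments, HeteroSGD obeys Theorem 2.
- With a suitable set of $O(\log^5d)$ environments, $\max_{t\le\log^2d}\langle U_tU_t^\top,A^\star\rangle\to0$ in probability.

Each spurious coefficient has the same law in all three designs. The last two reverse the separation between pooled and heterogeneous training found in [1]. Appendix B.4 gives the details.

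## 4 Proof Sketch

Set
$$\lambda=1+\eta,\qquad a_{i,t}=1+\eta\xi_{i,t},\qquad G_t=U_t^\top U_t,\qquad B_t=\lambda I-\eta G_t.$$
Transposing (1) and multiplying by $v_i$ or $U^\star$ gives the exact recursions
$$q_{i,t+1}=(a_{i,t}I-\eta G_t)\,q_{i,t}+\eta R_tb_i+\eta U_t^\top N_tv_i,\tag{4}$$
$$R_{t+1}=B_tR_t+F_t,\qquad F_t=\eta\sum_i\xi_{i,t}q_{i,t}b_i^\top+\eta U_t^\top N_tU^\star.\tag{5}$$
The rest of this section is informal.

While $G_t$ is small, the ratio $\|q_{i,t}\|/\|R_t\|$ is multiplied by $a_{i,t}/\lambda$ and receives inputs of size $d^{-1/2}$. By (2), a gain of $K$ has probability about $K^{-\kappa}$. The largest of the $r$ ratios is therefore about $r^{1/\kappa}/\sqrt d$, which explains Theorem 3.

For Theorem 2, the matrices $G_t$ are large, do not commute, and depend on the whole past. We avoid tracking them. Instead, we take a weighted sum of the $q_{i,t}$, with weights that depend on each feature's recent coefficients. For each $\tau$ on a small complex circle, this produces a vector satisfying
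$$h_{s+1}\approx(B_s+\tau I)h_s.$$
The error is small because $r\gg\sqrt d$. The vector $h_s$ is nearly bounded because heterogeneity shrinks each feature.

When $\operatorname{Re}\tau>0$, boundedness forces the product of the matrices $B_s+\tau I$ to damp its starting vector strongly, compared with $(\lambda+\tau)^n$ after $n$ steps. Subharmonicity transfers part of this damping to $\tau=0$. At that point the recursion is (5), so $R_t$ is small.

## 5 Conclusions

Heterogeneity removes about $\sqrt d$ generic, independently varying spurious features. Beyond that number, strong heterogeneity removes the invariant signal instead.

One range is only partly resolved. Between $d^{\kappa/2}$ and $d^{1/2+10^5/H}$, Theorem 2 does not apply, and Theorem 3(b) does not exclude recovery after the spurious signal has become large. We have not optimized the constant $10^5$.

## References

[1] Y. Xu, Y. Gu, C. Fang. The implicit bias of heterogeneity towards invariance: A study of multi-environment matrix sensing. NeurIPS, 2024. arXiv:2403.01420.

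[2] S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur, N. Srebro. Implicit regularization in matrix factorization. NeurIPS, 2017.

[3] Y. Li, T. Ma, H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. COLT, 2018.

[4] J. Z. HaoChen, C. Wei, J. D. Lee, T. Ma. Shape matters: Understanding the implicit bias of the noise covariance. COLT, 2021.

[5] F. Chen, D. Kunin, A. Yamamura, S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. NeurIPS, 2023.

[6] T. LaBonte, V. Muthukumar. SGD provably prioritizes a shortcut spurious feature in the XOR model. arXiv:2606.30444.

[7] H. Kesten. Random difference equations and renewal theory for products of random matrices. Acta Math., 1973.

[8] C. Goldie. Implicit renewal theory and tails of solutions of random equations. Ann. Appl. Probab., 1991.

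[9] M. Gürbüzbalaban, U. Şimşekli, L. Zhu. The heavy-tail phenomenon in SGD. ICML, 2021.

[10] B. Gess, D. Heydecker. Large spikes in stochastic gradient descent: A large-deviations view. arXiv:2603.10079.

[11] B. Derrida, H. Hilhorst. Singular behaviour of certain infinite products of random 2×2 matrices. J. Phys. A, 1983.

[12] J.-P. Bouchaud, M. Mézard. Wealth condensation in a simple model of economy. Physica A, 2000.

[13] M. Bernard, J.-P. Bouchaud, P. Le Doussal. A mean-field theory for heterogeneous random growth with redistribution. arXiv:2503.23189.

[14] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge, 1995.

[15] M. Herman. Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2. Comment. Math. Helv., 1983.

[16] J. Peters, P. Bühlmann, N. Meinshausen. Causal inference by using invariant prediction. JRSS B, 2016.

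[17] M. Arjovsky, L. Bottou, I. Gulrajani, D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893.

[18] E. Rosenfeld, P. Ravikumar, A. Risteski. The risks of invariant risk minimization. ICLR, 2021.

[19] Y. Zhou, B. Li, H.-M. Hu, H. Wang, X. Zhang, R. Zhang. Is spurious correlation removal always learnable? arXiv:2606.12930.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

[21] Yu. Shtarkov. Universal sequential coding of single messages. Probl. Inf. Transm., 1987.

## A Deferred Proofs in Theorem 2

Throughout the appendices, $d$ is large and $\bar\eta=\eta(1+|\mu|)$. Assumption 2 gives
$$\eta^2\operatorname{Var}(\xi)=H\bar\eta,\qquad M\ge1536,\qquad \eta\le\bar\eta<10^{-4}.$$
In every theorem, $\epsilon_1=o(1)$.

### A.1 Useful Bounds

Let $P$ be the orthogonal projection onto the complement of the span of $U^\star$ and $V^\star$. Put $E_t=PU_t$ and $S_t=(I-A^\star)U_t$, so that $U_t=U^\star R_t^\top+S_t$.

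**Lemma 1.** *For all $t$, $\|U_t\|^2\le2M$. Hence*
$$0\preceq\eta G_t\preceq I/32,\qquad \|a_{i,t}I-\eta G_t\|\le a_{i,t},\qquad\|B_t\|\le\lambda,\qquad\|F_t\|\lessapprox\sqrt{r/d}.$$
*In both the operator and the Frobenius norm,*
$$\|E_{t+1}\|\le\|E_t\|+\frac\eta d\|U_t\|,\qquad \|S_t\|\le2\|Q_t\|+2\epsilon_1\|R_t\|+\|E_t\|.\tag{6}$$

*Proof.* We have $\|A_t+N_t\|\le2M$, and $x-\eta x^3$ is increasing on $[0,\sqrt{2M}]$. So $\|U_t\|\le\sqrt{2M}$ implies
$$\|U_{t+1}\|\le\sqrt{2M}(1-2\eta M)+2\eta M\sqrt{2M}=\sqrt{2M}.$$
The next four bounds follow directly.

Since $PA_t=0$, we have $E_{t+1}=E_t(I-\eta G_t)+\eta PN_tU_t$. Finally, $S_t-E_t$ is the projection of $U_t$ onto the column space of $\tilde V=(I-A^\star)V^\star$. The singular values of $\tilde V$ are at least $\sqrt{1-\epsilon_1^2}\ge1/2$, and $\tilde V^\top U_t=Q_t^\top-V^{\star\top}U^\star R_t^\top$. ∎

### A.2 Weights and Moment Bounds

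Assume the hypotheses of Theorem 2, which force $\varepsilon\le1/4$. Set
$$\gamma=1-\frac\varepsilon{100},\qquad n=\Big\lceil\frac{\varepsilon\log d}{20\bar\eta}\Big\rceil,\qquad\text{so that }\lambda^n\le2d^{\varepsilon/20}.$$
For $\tau\in\mathbb C$ with $|\tau|=40\bar\eta$, define
$$a=1+\eta\xi,\qquad Y=\eta(\xi-\mu),\qquad \theta=\frac{\tau+\eta(1-\mu)}{H\bar\eta},\qquad f(\xi)=1+\theta Y.$$

**Lemma 2.** *We have $\mathbb Ef=1$, $\mathbb E[fa]=\lambda+\tau$, and $(\mathbb E|f|^2)^n\le2d^{\varepsilon/400}$. Both $\mathbb Ea^\gamma$ and $\mathbb E[|f|^2a^\gamma]$ are at most $1-\bar\eta$.*

*Proof.* We have $\mathbb EY=0$, $\mathbb EY^2=H\bar\eta$ and $|\theta|\le41/H$. These give the two identities and $\mathbb E|f|^2\le1+1681\bar\eta/H$, which gives the third claim.

Since $|a-1|\le1/64$, Taylor's theorem yields
$$\mathbb Ea^\gamma\le1+\bar\eta-\frac{1-\gamma}4\,\mathbb E(a-1)^2\le1+\bar\eta-\frac{\varepsilon H}{400}\bar\eta\le1-249\bar\eta.$$
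The map $x\mapsto x^\gamma$ is $2$-Lipschitz and at most $2$ on $[63/64,65/64]$. Therefore
$$|\mathbb E[Ya^\gamma]|=\big|\mathbb E[Y(a^\gamma-(1+\eta\mu)^\gamma)]\big|\le2H\bar\eta,\qquad \mathbb E[Y^2a^\gamma]\le2H\bar\eta.$$
Expanding $|f|^2$ gives
$$\mathbb E[|f|^2a^\gamma]\le\mathbb Ea^\gamma+(4|\theta|+2|\theta|^2)H\bar\eta\le\mathbb Ea^\gamma+246\bar\eta.\qquad∎$$

Fix $t\ge n$ and put $t_0=t-n$. For $t_0\le s\le t$, define
$$\omega_{i,s}=\prod_{u=t_0}^{s-1}f(\xi_{i,u}).$$
For each $s$, these weights are pairwise independent and have mean one. They are only a device of the proof, and the trajectory does not depend on $\tau$.

**Lemma 3.** *For $t_0\le s\le t$,*
$$\mathbb E\big[|\omega_{i,s}|\,\|q_{i,s}\|\big]+\mathbb E\big[|\omega_{i,s}|^2\|q_{i,s}\|^2\big]\lessapprox d^{-1/2+\varepsilon/100}.$$

*Proof.* By (4), Lemma 1 and subadditivity of $x^\gamma$,
$$\|q_{i,s+1}\|^\gamma\le a_{i,s}^\gamma\|q_{i,s}\|^\gamma+\iota$$
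for a deterministic $\iota\lessapprox d^{-\gamma/2}$. Since $\xi_s$ is independent of $\mathcal F_s$, Lemma 2 gives $\mathbb E\|q_{i,s}\|^\gamma\le\alpha^\gamma+\iota/\bar\eta\lessapprox d^{-\gamma/2}$ for all $s\ge0$. For $t_0\le s<t$, it also gives
$$\mathbb E\big[|\omega_{i,s+1}|^2\|q_{i,s+1}\|^\gamma\big]\le(1-\bar\eta)\,\mathbb E\big[|\omega_{i,s}|^2\|q_{i,s}\|^\gamma\big]+2d^{\varepsilon/400}\iota.$$
Hence $\mathbb E[(1+|\omega_{i,s}|^2)\|q_{i,s}\|^\gamma]\lessapprox d^{-\gamma/2+\varepsilon/400}$. The claim follows because $\|q_{i,s}\|\le\sqrt{2M}$ and $|\omega|\le1+|\omega|^2$. ∎

### A.3 An Auxiliary Sequence

Fix a unit vector $z\in\mathbb R^{r_1}$ and let $\beta_i=b_i^\top(\sum_jb_jb_j^\top)^{-1}z$. By Assumption 1,
$$\sum_i\beta_ib_i=z,\qquad|\beta_i|\lessapprox\sqrt d/r.$$
Define
$$h_s=\tau\sum_i\beta_i\omega_{i,s}q_{i,s}+\eta R_sz,\qquad\Delta_s=h_{s+1}-(B_s+\tau I)h_s.$$

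**Lemma 4.** *We have $\mathbb E\|h_s\|\lessapprox d^{\varepsilon/100}$ for $t_0\le s\le t$, and $\mathbb E\|\Delta_s\|\lessapprox d^{-\varepsilon/2+\varepsilon/100}$ for $t_0\le s<t$.*

*Proof.* The first bound follows from Lemmas 1 and 3 and the triangle inequality. For the second, let
$$J_{i,s}=f(\xi_{i,s})(a_{i,s}I-\eta G_s)-(B_s+\tau I).$$
Substituting (4) and (5), and using $\sum_i\beta_ib_i=z$, gives
$$\Delta_s=\tau\sum_i\beta_i\omega_{i,s}J_{i,s}q_{i,s}+\tau\eta R_s\sum_i\beta_i(\omega_{i,s+1}-1)b_i+\tau\eta U_s^\top N_s\sum_i\beta_i\omega_{i,s+1}v_i+\eta F_sz.$$

Given $\mathcal F_s$, the matrices $J_{i,s}$ are bounded and pairwise independent, and they have mean zero by Lemma 2. The summands of the first term are therefore orthogonal in $L^2$. By Lemma 3, its second moment is
$$\lessapprox r\cdot\frac d{r^2}\cdot d^{-1/2+\varepsilon/100}\le d^{-\varepsilon+\varepsilon/100}.$$

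For the second term, bound $\|R_s\|$ by $\sqrt{2M}$ and use pairwise independence of the weights. For the third, use $\|N_s\|\le1/d$ and orthonormality of the $v_i$. Both second moments are $\lessapprox d^{\varepsilon/400}/r\le d^{-\varepsilon}$. The last term has norm $\lessapprox\sqrt{r/d}\le d^{-\varepsilon/2}$. ∎

### A.4 Proof of Theorem 2

For each realization of the trajectory, the function
$$g(\tau)=(\lambda+\tau)^{-n}(B_{t-1}+\tau I)\cdots(B_{t_0}+\tau I)\Big(\tau\sum_i\beta_iq_{i,t_0}+\eta R_{t_0}z\Big)$$
is holomorphic on a neighborhood of the disc $|\tau|\le40\bar\eta$. On the boundary circle, its last factor is $h_{t_0}$.

**The whole circle.** Each $B_s$ is symmetric with spectrum in $[\lambda-1/32,\lambda]$, so $\|B_s+\tau I\|\le|\lambda+\tau|$. Hence
$$\mathbb E\|g(\tau)\|\le\mathbb E\|h_{t_0}\|\lessapprox d^{\varepsilon/100}.\tag{7}$$

**The arc $|\arg\tau|\le\pi/3$.** Here $|\lambda+\tau|\ge1+20\bar\eta\ge e^{10\bar\eta}$, so $|\lambda+\tau|^n\ge d^{\varepsilon/2}$. Unrolling the definition of $\Delta_s$ gives
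$$(\lambda+\tau)^ng(\tau)=h_t-\sum_{s=t_0}^{t-1}(B_{t-1}+\tau I)\cdots(B_{s+1}+\tau I)\Delta_s.$$
By Lemma 4 and $n=O(\log d)$,
$$\mathbb E\|g(\tau)\|\le d^{-\varepsilon/2}\,\mathbb E\|h_t\|+\sum_s\mathbb E\|\Delta_s\|\lessapprox d^{-\varepsilon/2+\varepsilon/100}.\tag{8}$$

**The center.** Let $I_1$ and $I_2$ be the averages of $\|g\|$ over this arc and over the rest of the circle. The function $\log\|g\|$ is subharmonic, so its value at $0$ is at most its average over the circle. Concavity of the logarithm then gives $\|g(0)\|\le I_1^{1/3}I_2^{2/3}$. By Hölder's inequality, (7) and (8),
$$\mathbb E\|g(0)\|\le(\mathbb EI_1)^{1/3}(\mathbb EI_2)^{2/3}\lessapprox d^{-\varepsilon/6+\varepsilon/100}.$$

Now $\lambda^ng(0)=\eta B_{t-1}\cdots B_{t_0}R_{t_0}z$. By (5) and Lemma 1, this differs from $\eta R_tz$ by a vector of norm $\lessapprox\lambda^nd^{-\varepsilon/2}$. Thus
$$\mathbb E\|R_tz\|\lessapprox d^{-\varepsilon/6+\varepsilon/100+\varepsilon/20}=d^{-8\varepsilon/75}.$$
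For $t<n$, (5) gives $\|R_t\|\lessapprox\lambda^n(\alpha+d^{-\varepsilon/2})$, which is smaller.

Sum over an orthonormal basis $z_1,\dots,z_{r_1}$. Since $r_1=d^{o(1)}$ and $8/75>1/10$,
$$\mathbb E\langle U_tU_t^\top,A^\star\rangle=\mathbb E\|R_t\|_F^2\le\sqrt{2M}\sum_j\mathbb E\|R_tz_j\|\le d^{-\varepsilon/10},$$
uniformly in $t$. The last assertion follows from Markov's inequality applied to $\sum_{t\le d^{\varepsilon/11}}\|R_t\|_F^2$, together with $\|U_tU_t^\top-A^\star\|_F^2\ge r_1-2\|R_t\|_F^2$. ∎

## B Deferred Proofs

### B.1 The Exponent

Let $w=(1+\eta\xi)/\lambda$, $w_{i,t}=a_{i,t}/\lambda$ and $\psi(p)=\mathbb Ew^p$.

**Lemma 5.** *The equation $\psi(\kappa)=1$ has a unique positive solution. Moreover,*
$$|\kappa-1|<3/H,\qquad\psi(1/2)\le\lambda^{-2},\qquad\varrho:=\psi'(\kappa)\ge8\eta.$$

*Proof.* The variable $x=w-1$ satisfies $|x|\le1/60$, $|\mathbb Ex|\le\bar\eta$ and $\mathbb Ex^2\ge0.999H\bar\eta$. For $0<p\le2$, Taylor's theorem gives
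$$\psi(p)=1+p\,\mathbb Ex+\tfrac12p(p-1)s_p\quad\text{for some }s_p\ge0.96H\bar\eta.$$
Thus $\psi(1-3/H)<1<\psi(1+3/H)$ and $\psi(1/2)\le1-2\bar\eta\le\lambda^{-2}$. Uniqueness follows from strict convexity and $\psi(0)=1$.

On $[0,2]$ we have $\psi''(p)=\mathbb E[w^p\log^2w]\ge0.93H\bar\eta$. Expanding $\psi(0)$ about $\kappa$ gives $\psi'(\kappa)\ge\frac\kappa2\cdot0.93H\bar\eta\ge8\eta$. ∎

### B.2 Proofs of Theorem 3(a) and Theorem 4

Let $\pi(s,t)\in\mathbb R^r$ have coordinates $\pi_i(s,t)=\prod_{u=s}^{t-1}w_{i,u}$. Both results follow from one deterministic statement.

**Lemma 6.** *Fix $\nu\in(0,1/4]$ and let $T=\lceil\log_\lambda(d^{\nu/10}/\alpha)\rceil$. Suppose that*

- *(A) $\|\pi(s,t)\|\le d^{1/2-\nu}$ for all $0\le s\le t\le T$;*
- *(B) $\|\pi(0,t)\|\le1/d$ for all $t\le T$ with $\lambda^t\ge d$.*

*Then (3) holds for some constant $c>0$.*

*Proof.* Put $\alpha_t=\alpha\lambda^t$. Taking $s=t$ in (A) gives $\sqrt r\le d^{1/2-\nu}$, so $\epsilon_1\lessapprox d^{-\nu}$. We first prove by induction that, for $t\le T$,
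$$\|R_t\|\le2\alpha_t,\qquad\|U_t\|_F\le2\sqrt d\,\alpha_t.\tag{9}$$
This holds at time $0$. Suppose it holds at all times before $t$.

Write $Q_s=Q_s^0+Q_s^1$, where $Q^0_s$ has columns
$$q^0_{i,s}=\alpha(a_{i,s-1}I-\eta G_{s-1})\cdots(a_{i,0}I-\eta G_0)v_i.$$
The additive terms in (4) at time $u<t$ have norm $\lessapprox\alpha_u/\sqrt d$. Hence column $i$ of $Q_s^1$ has norm $\lessapprox(\alpha_s/\sqrt d)\sum_{u<s}\pi_i(u+1,s)$. Using (A) and (6), for $s\le t$ we get
$$\|Q_s^0\|_F\le\alpha_s\|\pi(0,s)\|,\qquad\|Q_s^1\|_F\lessapprox d^{-\nu}\alpha_s,\qquad\|E_s\|_F\le\sqrt d\,\alpha+\frac{2\alpha_s}{\sqrt d}.\tag{10}$$

We claim that
$$\|F_s\|\lessapprox d^{-\nu}\alpha_s\qquad(s<t).\tag{11}$$
The contributions of $Q^1_s$ and $N_s$ to (5) satisfy this bound. By (B), so does that of $Q_s^0$ when $\lambda^s\ge d$.

If $\lambda^s<d$, then $\alpha_u<1/d$ and $\|G_u\|\le4/d$ for all $u\le s$. Telescoping the product gives
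$$\|q^0_{i,s}-\alpha_s\pi_i(0,s)v_i\|\lessapprox\alpha_s\pi_i(0,s)/d.$$
By (A), these differences contribute $\lessapprox\alpha_s/\sqrt d$ to $F_s$. For the remaining part, orthonormality of the $v_i$ gives
$$\Big\|\sum_i\xi_{i,s}\alpha_s\pi_i(0,s)v_ib_i^\top\Big\|_F\le M\alpha_s\|\pi(0,s)\|\max_i\|b_i\|\lessapprox d^{-\nu}\alpha_s.$$
This proves (11). Now (5) gives $\|R_t\|\le(1+o(1))\alpha_t$, and (6) and (10) give $\|U_t\|_F\le(1+o(1))\sqrt d\,\alpha_t$. The induction is complete.

Next, $\|Q_t^0\|_F\le d^{-1/2}$ for all $t\le T$, by (A) when $\lambda^t<d$ and by (B) otherwise. Since $\alpha_T\le2d^{\nu/10}$, (6) and (10) yield
$$\max_{t\le T}\big(\|Q_t\|_F+\|S_t\|_F\big)\lessapprox d^{-0.9\nu}.\tag{12}$$
As $G_t=R_tR_t^\top+S_t^\top S_t$, it follows that
$$\|R_{t+1}-(\lambda I-\eta R_tR_t^\top)R_t\|\lessapprox d^{-\nu}\alpha_t.$$

Let $x_0=\alpha$ and $x_{t+1}=\phi(x_t)$, where $\phi(x)=\lambda x-\eta x^3$. On $[0,\sqrt{2M}]$, the map $\phi$ is increasing and $\lambda$-Lipschitz. By Weyl's inequality, each of the $r_1$ singular values of $R_T$ differs from $x_T$ by $\lessapprox d^{-\nu}\alpha_T\lessapprox d^{-0.9\nu}$.

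The sequence $x_t$ increases and stays below $1$. While $x_t\le1/2$, it grows by a factor of at least $1+3\eta/4$ per step. Over that period $\sum x_t^2=O(1)$, so $x_t=\Theta(\alpha_t)$. It therefore passes $1/2$ by time $\log_\lambda(1/\alpha)+O(1)$. After that,
$$1-x_{t+1}=(1-x_t)\big(1-\eta x_t(1+x_t)\big)\le(1-3\eta/4)(1-x_t).$$
Thus $1-x_T\le d^{-\Omega(1)}$. The conclusion follows from (12) and
$$\|U_TU_T^\top-A^\star\|_F\le\|R_T^\top R_T-I\|_F+2\|R_T\|\|S_T\|_F+\|S_T\|_F^2.\qquad∎$$

We now take $\nu=\varepsilon/4$ and verify (A) and (B). There are $O(\log^2d)$ pairs $(s,t)$, so a polynomially small failure probability for each pair suffices.

For (B), Lemma 5 gives $\mathbb E\|\pi(0,t)\|^{1/2}\le r\psi(1/2)^t\le1/d$ when $\lambda^t\ge d$. By Markov's inequality, the failure probability is at most $d^{-1/2}$.

*Proof of Theorem 3(a).* Since $\kappa<2$, we have $\mathbb E\|\pi(s,t)\|^\kappa\le\sum_i\mathbb E\pi_i(s,t)^\kappa=r$. So (A) fails for a given pair with probability at most $r\,d^{-\kappa(1/2-\nu)}\le d^{-\varepsilon/2}$. ∎

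*Proof of Theorem 4.* We count types, as in universal coding [21]. Let $k=|\mathcal E|$. The vector $\pi(s,t)$ depends only on the list $\mathbf n$ of visit counts of the environments. For each $\mathbf n$ and $i$, we have $\mathbb P(\mathbf n)\pi_i(\mathbf n)^\kappa\le\mathbb E\pi_i(s,t)^\kappa=1$. Therefore
$$\mathbb E\max_i\pi_i(s,t)^\kappa\le\binom{T+k}k\le\Big(\frac{e(T+k)}k\Big)^k=d^{o(1)}.$$
So $\max_i\pi_i(s,t)\le d^{\varepsilon/4}$ except with polynomially small probability. Since $\sqrt r\le d^{1/2-\varepsilon/2}$, this gives (A). ∎

### B.3 Proof of Theorem 3(b)

We may assume $\varepsilon\le1/4$. Put $\zeta_{i,s}=\xi_{i,s}-1$. Since $\psi(\kappa)=1$ and $\xi$ is not constant, $\xi-1$ takes a positive value $\zeta_+$ and a negative value $\zeta_-$. Let $p_*$ be the smaller of their probabilities, and set
$$c_0=\frac{\eta(\zeta_+-\zeta_-)}8,\qquad n_1=\lceil c_1\log d\rceil,\qquad n_2=\Big\lceil\frac{(1/2+\varepsilon/4)\log d}\varrho\Big\rceil,\qquad L=1+n_1+n_2.$$
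As $\varrho\ge8\eta$, we can choose $c_1>0$ so small that $\lambda^L\le d^{1/12}$ and $p_*^{n_1+1}\ge d^{-\varepsilon/4}$. Then fix $c>0$ with
$$c<\min\{1/24,\ \eta\zeta_+/4\},\qquad c+3c/\varrho<\varepsilon/4.$$

**Every window contains a lucky feature.** Fix a starting time $t_0$, and define
$$p_{i,s}=R_sb_i,\qquad y_{i,s}=\zeta_+q_{i,s}+p_{i,s}.$$
Call $i$ *eligible* if $\|p_{i,t_0}\|^2\ge\frac1{2r}\sum_j\|p_{j,t_0}\|^2$. Eligible indices carry at least half of this sum. By Assumption 1, there are at least $r\,d^{-o(1)}$ of them, and each has $\|p_{i,t_0}\|\gtrapprox d^{-1/2}\|R_{t_0}\|$.

Call an eligible $i$ *lucky* if the following hold.

1. We have $\zeta_{i,t_0}=\zeta_+$ if $\|y_{i,t_0}\|\ge c_0\|p_{i,t_0}\|$, and $\zeta_{i,t_0}=\zeta_-$ otherwise.
2. The next $n_1$ values of $\zeta_{i,s}$ equal $\zeta_+$.
3. Over the following $n_2$ steps, the $j$-th partial sum of $\log w_{i,s}$ is within $(\log d)^{2/3}$ of $j\varrho$, for every $j\le n_2$.

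Under the tilted law $w^\kappa\,d\mathbb P$, the variable $\log w$ has mean $\varrho$. By Kolmogorov's inequality, condition 3 has tilted probability $1-o(1)$. Its original probability is therefore $\gtrapprox e^{-\kappa\varrho n_2}$.

Given $\mathcal F_{t_0}$, the expected number of lucky indices is at least
$$r\,d^{-\kappa/2-\kappa\varepsilon/4-\varepsilon/4-o(1)}\ge d^{\varepsilon/3},$$
and the events that different indices are lucky are pairwise independent. By Chebyshev's inequality, there is none with probability at most $d^{-\varepsilon/3}$. Hence, with probability $1-o(1)$, every $t_0\le d^c$ has a lucky index. We work on this event.

**Reduction to one feature.** Suppose the conclusion fails, and let $t\le d^c$ be the first time with $\|R_t\|>d^{-c}$. Then $\|Q_s\|\le c$ and $\|R_s\|\le d^{-c}$ for all $s<t$. By (6), at these times $\|E_s\|=o(1)$ and $\|U_s\|\le3c$, so $\eta\|G_s\|\le c$.

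Since $r\le d^{3/4}$, we have $\|F_s\|\lessapprox d^{-1/8}$. With $t_0=\max\{t-L,0\}$, (5) gives
$$d^{-c}<\|R_t\|\le\lambda^L\|R_{t_0}\|+d^{-1/24+o(1)}.$$
Thus $\lambda^L\|R_{t_0}\|\ge d^{-c}/2$. This excludes $t_0=0$, so $t_0=t-L$.

Take a lucky index for $t_0$ and drop it from the notation. Put $\ell_s=\lambda^{s-t_0}\|p_{t_0}\|$. Then
$$\ell_t\gtrapprox d^{-1/2-c},\qquad \ell_s\gtrapprox d^{-7/12-c}\quad(t_0\le s\le t).$$
The terms $F_sb_i$ and $U_s^\top N_sv_i$ have norm $\lessapprox d^{-5/8}$. So, up to errors of norm $d^{-\Omega(1)}\ell_s$, (4) and (5) read
$$p_{s+1}=B_sp_s,\qquad q_{s+1}=(B_s+\eta\zeta_sI)q_s+\eta p_s,$$
$$y_{s+1}=(B_s+\eta\zeta_+I)y_s+\eta(\zeta_s-\zeta_+)\zeta_+q_s.$$
In particular, $\|p_s\|\le2\ell_s$ throughout the window.

**Growth of that feature.** In the first case of condition 1,
$$\|y_{t_0+1}\|\ge\big((\lambda+\eta\zeta_+-c)c_0-o(1)\big)\ell_{t_0}.$$
In the second case, $\|\zeta_+q_{t_0}\|\ge\ell_{t_0}/2$, so $\|y_{t_0+1}\|\ge(4c_0-2c_0-o(1))\ell_{t_0}$. Either way, $\|y_{t_0+1}\|\ge c_0\ell_{t_0+1}/2$.

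During the next $n_1$ steps, $\|y_s\|/\ell_s$ grows by a factor of at least $1+\eta\zeta_+/2$ per step. At the end of them, $\chi_s:=\|q_s\|/\ell_s\ge d^{\Omega(1)}$.

During the last $n_2$ steps, whenever $\chi_s\ge1/c$,
$$\chi_{s+1}\ge(w_s-c)\chi_s-1\ge e^{-3c}w_s\chi_s.$$
By condition 3, $3c<\varrho$ and induction, $\chi_s$ stays above $1/c$ and $\chi_t\ge e^{(\varrho-3c)n_2}$. Hence
$$\|q_t\|=\chi_t\ell_t\gtrapprox d^{\varepsilon/4-3c/\varrho-c}\to\infty,$$
which contradicts Lemma 1. ∎

### B.4 Details of Example 1

Here $\mu=0$ and $H=M/100=10^5/\varepsilon$.

Pooled gradient descent is (1) with $A_t=A^\star$ and $N_t=0$. Its iterates are $x_tA^\star+x_t'(I-A^\star)$, where $x_t$ is the sequence from Lemma 6 and $0\le x_t'\le\alpha$. So its error is $o(1)$ after $O(\log d)$ steps and stays so. The claim for two environments is Theorem 4.

For the explicit design, choose $j$ with $2^{j-1}\le r<2^j$. Let $e$ be uniform on $\{0,1\}^j$, and give feature $i$ the coefficient $M(-1)^{\langle e,i\rangle}$, with $i$ written in binary. These coefficients are pairwise independent, so Theorem 2 applies.

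For the last design, draw $k=\lceil\log^5d\rceil$ independent uniform vectors from $\{\pm M\}^r$. Use them and their negatives as $2k$ equally likely environments. With probability $1-O(1/\log d)$, none of the $k$ pairs is visited twice in the first $\log^2d$ steps. Conditioned on that event, and averaged over the design, the vectors $\xi_t$ are independent and uniform on $\{\pm M\}^r$.

By Theorem 2 and Markov's inequality, $\max_{t\le\log^2d}\|R_t\|_F^2\le d^{-\varepsilon/20}$ with probability $1-o(1)$ over the design and the run. Some fixed design therefore has the same property. ∎
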